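# The Critical Rényi Order of Heavy-Tailed SGD and Optimal Fractional Poincaré Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis et al. (2025) proved time-uniform Rényi differential privacy (RDP) for gradient methods with $\alpha$-stable noise, assuming finite gradient sensitivity and a fractional Poincaré inequality. They verified this inequality for strongly convex losses on $\mathbb R^d$ with condition number below $1+\alpha/d$, and suggested that the underlying estimate could be greatly improved. We show that it cannot: one smooth loss attains it exactly at every iteration. We also show that the same threshold governs privacy itself once finite sensitivity is dropped. For unclipped heavy-tailed SGD on smooth, strongly convex losses, we find an explicit critical Rényi order. Below it, the privacy loss vanishes with the sample size, uniformly in time. Above it, the worst-case privacy loss grows linearly in time, with an exact slope that does not depend on the sample size, the batch size or the noise level. For quadratic losses with full batches, the same formulas hold with $d-1$ in place of $d$. In particular, time-uniform RDP of order 2 already fails for quadratics of condition number 2 in dimension 7.

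## 1 Introduction

**Setup.** Fix $\alpha\in(1,2)$, $0<\lambda<M$, $G\ge0$ and a step size $0<\eta<1/M$. Let $\mathcal L$ be the class of losses $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, over arbitrary data spaces $\mathcal Z$, that are $C^2$ in the first variable and satisfy
$$\lambda I\preceq\nabla^2\ell(w,z)\preceq MI,\qquad |\nabla\ell(0,z)|\le G .$$
For a dataset $S=(z_1,\dots,z_n)$, heavy-tailed stochastic gradient descent (SGD) is the recursion
$$X_0=0,\qquad X_{k+1}=X_k-\frac\eta b\sum_{i\in\Omega_k}\nabla\ell(X_k,z_i)+\xi_k. \tag{1}$$
The batches $\Omega_k$ are uniform subsets of $\{1,\dots,n\}$ of size $b$. Each $\xi_k$ has the law of $\sigma_\alpha Z_\eta+\sigma_2\sqrt2B_\eta$, where $Z$ is a rotationally invariant $\alpha$-stable process, $B$ is a Brownian motion, $\sigma_\alpha>0$ and $\sigma_2\ge0$. All these variables are independent, and only the last iterate is released.

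Our results are expressed through
$$L_1=1-\eta M,\qquad L_2=1-\eta\lambda,\qquad \rho=\frac{L_2}{L_1},\qquad F=\frac{L_2^{d+\alpha}}{L_1^d}.$$

Dupuis et al. (2025) obtained RDP bounds for (1) and for the corresponding SDE. Their work leaves two questions.

The first concerns the fractional Poincaré inequality that makes their bounds uniform in time. They show that a gradient step multiplies its constant by at most $F$, which gives a uniform constant only if
$$M/\lambda<1+\alpha/d. \tag{2}$$
Since $F$ does not tend to the Gaussian factor $L_2^2$ as $\alpha\to2$, they propose improving it (their Section 4.2 and conclusion).

The second concerns the assumption that $|\nabla\ell(w,z)-\nabla\ell(w,z')|$ is bounded, which they suggest could be relaxed (their Section 3.1). It excludes least squares, and it is not needed for $(0,\delta)$-differential privacy (Şimşekli et al., 2024).

We answer both questions for the class $\mathcal L$. Both answers are determined by $F$.

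**Related works.** For Gaussian noise and bounded sensitivity, convexity leads to privacy bounds that converge in time (Chourasia et al., 2021; Altschuler and Talwar, 2022). Annamalai (2024) showed that a non-convex loss can prevent this by storing information in the iterate. Our examples are strongly convex, so that every step is a contraction.

Fractional Poincaré inequalities for infinitely divisible laws follow from Wu (2000). Sufficient conditions for other measures were given by Mouhot et al. (2011), J. Wang (2014), and Wang and Wang (2015). The last paper identifies $|x|^{-d-\alpha}$ as the borderline decay among polynomial densities, and our Lemma 8 is a localized, sharp-constant form of that obstruction. A sufficient condition of the form (2) for stable SDEs appears earlier in F.-Y. Wang (2014).

Anisotropic stable densities can decay at different rates in different directions (Watanabe, 2007). This phenomenon underlies our quadratic example. Raj et al. (2023) studied the algorithmic stability of heavy-tailed least squares, and Li et al. (2026) obtained tail laws for nonlinear SGD with infinite-variance gradients. Rényi divergences require finer information, namely the probabilities of distant sets of unit width. We estimate these through the classical principle of a single large jump (Foss et al., 2013).

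### 1.1 Contributions

- We determine exactly the orders at which (1) is time-uniformly RDP over $\mathcal L$, and the growth rate of the privacy loss at all other orders (Theorem 3).
- We do the same for quadratic losses (Theorem 4), and transfer the lower bound to SDEs (Corollary 5).
- We compute the worst-case fractional Poincaré constant of every iterate. This shows that the factor $F$ is optimal (Theorem 6).
- We deduce that (2) is necessary and sufficient both for a uniform Poincaré inequality and for time-uniform RDP at all orders (Corollary 9).

| Quantity, on the class $\mathcal L$ | Earlier work | This paper |
|---|---|---|
| Poincaré constant of $X_k$, full batch | at most $\eta\sigma_\alpha^\alpha\sum_{j<k}F^j$ | equality in the worst case |
| Condition (2) | sufficient | necessary and sufficient |
| Time-uniform privacy without clipping | $(0,O(1/n))$-DP | RDP of order $\beta$ if and only if $F^\beta<\rho^{d+\alpha}$ |

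**Organization of the paper.** Section 2 collects background. Section 3 states the privacy results and Section 4 the results on Poincaré constants. The longer proofs are in the appendix.

**Notations.** We write $m=d+\alpha$, $\langle x\rangle=1+|x|$ and $\mathbf 1=(1,\dots,1)$. Open balls are $B_r(x)$, with $B_r=B_r(0)$, and $\|P\|$ is the operator norm. Constants $c,C>0$ may depend on $d,\alpha,\lambda,M,G,\eta,\sigma_\alpha,\sigma_2$ and the Rényi orders. They do not depend on the loss, the datasets, $n$, $b$ or any time index.

## 2 Preliminaries

### 2.1 Rényi differential privacy

For $\beta>1$ and random vectors $X,X'$ with densities $p,p'$, let
$$\mathrm E_\beta(X,X')=\int p^\beta (p')^{1-\beta},\qquad \mathrm R_\beta(X,X')=\frac{\log \mathrm E_\beta(X,X')}{\beta-1}.$$
We write $S\simeq S'$ if two datasets differ in one entry, and $X_k'$ for the iterates on $S'$. The worst-case RDP parameter (Mironov, 2017) is
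$$\kappa_{n,k}(\beta)=\sup_{\ell\in\mathcal L}\ \sup_{S\simeq S'}\ \mathrm R_\beta(X_k,X_k').$$
For disjoint sets $U_j$, Hölder's inequality gives
$$\mathrm E_\beta(X,X')\ge\sum_j\mathbb P(X\in U_j)^\beta\,\mathbb P(X'\in U_j)^{1-\beta}. \tag{3}$$

### 2.2 Stable noise

The process $Z$ has characteristic exponent $|\cdot|^\alpha$ and Lévy density $\nu(z)=C_{\alpha,d}|z|^{-m}$. The density of $Z_t$ is smooth and positive, and has an integrable gradient. It is asymptotic to $t\,\nu(x)$ as $|x|\to\infty$ (Blumenthal and Getoor, 1960). Hence the density $q$ of $\xi_k$ satisfies
$$c\langle x\rangle^{-m}\le q(x)\le C\langle x\rangle^{-m},\qquad \|\nabla q\|_{L^1}<\infty. \tag{4}$$

### 2.3 Fractional Poincaré inequalities

Let $\Gamma f(x)=\int(f(x+z)-f(x))^2\nu(z)\,dz$.

**Definition 1.** A probability measure $\mu$ satisfies $\mathrm{FPI}(a,a')$ if, for all differentiable $f\in L^2(\mu)$,
$$\operatorname{Var}_\mu f\le\int\big(a\,\Gamma f+a'|\nabla f|^2\big)\,d\mu .$$
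We let $\mathfrak a(\mu)$ be the infimum of those $a$ for which this holds with some finite $a'$.

A lower bound on $\mathfrak a$ therefore applies however large the gradient term is. We use the following known facts (Dupuis et al., 2025, Sections 2.3 and 4.2). Part (i) goes back to Wu (2000), and part (ii) to He et al. (2024).

**Lemma 2.**

(i) The law of $\sigma_\alpha Z_\eta+\sigma_2\sqrt2B_\eta$ satisfies $\mathrm{FPI}(\eta\sigma_\alpha^\alpha,2\eta\sigma_2^2)$.

(ii) For measures with densities, both constants add under convolution.

(iii) Let $T$ be a $C^1$ diffeomorphism with $L_1|x-y|\le|T(x)-T(y)|\le L_2|x-y|$. If $\mu$ has a density and satisfies $\mathrm{FPI}(a,a')$, then $T_\#\mu$ satisfies $\mathrm{FPI}(Fa,L_2^2a')$.

## 3 Rényi Privacy of Unclipped Heavy-Tailed SGD

For $D\in\{d-1,d\}$, define
$$s_D(\beta)=(D+\alpha)\log\rho-\frac{\alpha\beta}{\beta-1}\log\frac1{L_1}. \tag{5}$$
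This function is strictly increasing on $(1,\infty)$ and tends to $-\infty$ at $1$. Let $\beta_D$ be its zero, with $\beta_D=\infty$ if there is none. Since $s_d(\beta)\to\log F$ as $\beta\to\infty$,
$$\beta_d=\frac{(d+\alpha)\log\rho}{\log F}\ \text{ if }F>1,\qquad \beta_d=\infty\ \text{ if }F\le1 .$$

### 3.1 Smooth and strongly convex losses

**Theorem 3 (Critical order).** Let $\beta\in(1,\infty)$ and $1\le b\le n$.

(i) If $\beta<\beta'<\beta_d$, then
$$\sup_{k\ge1}\kappa_{n,k}(\beta)\le C\,n^{-(\beta'-\beta)/(\beta'-1)} .$$

(ii) If $\beta\ge\beta_d$, then $\kappa_{n,k}(\beta)\to\infty$ as $k\to\infty$, and for all $k\ge1$,
$$k\,s_d(\beta)-C\log(2n)\ \le\ \kappa_{n,k}(\beta)\ \le\ k\,s_d(\beta)+C\log(2k).$$

(iii) There is one $C^\infty$ loss in $\mathcal L$, with $\mathcal Z=\{0,1\}$, such that the datasets $S=(1,0,\dots,0)$ and $S'=(0,\dots,0)$ satisfy
$$\limsup_{k\to\infty}\ \frac1k\,\mathrm R_\beta(X_k,X'_k)=s_d(\beta)$$
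for all $n$, all $b$ and all $\beta\ge\beta_d$.

*Proof.* See Appendices B.1 and B.2. ∎

Formula (5) has the following interpretation. A jump lands in a given ball whose radius and distance from the origin are of order $L_1^{-j}$ with probability about $L_1^{\alpha j}$. Over the next $j$ steps, a suitable loss shrinks this ball by the factor $L_1$ per step, while its centre approaches the origin only by the factor $L_2$. The result is a unit ball at distance about $\rho^j$.

At that distance, one data point can displace the ball by about $\rho^j/b$. It can therefore move the ball to a place where the neighbouring run has probability only of order $\rho^{-mj}$. Substituting these two probabilities in (3) gives $e^{j(\beta-1)s_d(\beta)}$. A larger sample only delays the effect, by $O(\log n)$ steps.

### 3.2 Quadratic losses

The loss in Theorem 3(iii) is specially designed. Restricting to quadratics changes the answer by only one dimension.

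**Theorem 4.** Let $b=n$, and restrict the supremum defining $\kappa_{n,k}$ to losses that are quadratic in $w$. Then parts (i) and (ii) of Theorem 3 hold with $s_{d-1},\beta_{d-1}$ in place of $s_d,\beta_d$.

For $d\ge2$, the lower bound and the divergence in (ii) hold for $\ell(w,z)=\frac12w^\top A_zw$, $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$, where
$$A_0=\operatorname{diag}(\lambda,M,\dots,M),\qquad A_1=\lambda I+\tfrac{M-\lambda}2(e_1+e_2)(e_1+e_2)^\top. \tag{6}$$

*Proof.* See Appendices B.1 and B.3. ∎

**Corollary 5.** For the loss and datasets in (6), let $W,W'$ start at $0$ and solve
$$dW_t=-\frac1n\sum_{i=1}^n\nabla\ell(W_t,z_i)\,dt+\sigma_\alpha\,dZ_t+\sigma_2\sqrt2\,dB_t$$
on $S$ and $S'$ respectively. Then, for integers $k\ge1$,
$$\mathrm R_\beta(W_k,W_k')\ge k\Big[(d-1+\alpha)(M-\lambda)-\frac{\alpha\beta M}{\beta-1}\Big]-C\log(2n).$$

*Proof.* See Appendix B.3. ∎

Because $-\log(1-x)/x$ is strictly increasing,
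$$\log(1/L_1)>(M/\lambda)\log(1/L_2). \tag{7}$$
Thus $\log\rho>(1-\lambda/M)\log(1/L_1)$, and for a fixed condition number both critical orders are $1+O(1/d)$. If $M\ge2\lambda$ and $d\ge7$, then $s_{d-1}(2)>0$ for every $\eta<1/M$, and the slope in Corollary 5 is positive at $\beta=2$. The bounds of Dupuis et al. (2025) concern orders $\beta\ge2$. In this regime, neither their time-uniform bound nor their $O(t/n^2)$ bound can extend to unclipped quadratics.

**Remark.** Take $\sigma_\alpha=0$ and $\sigma_2>0$ in example (6). The two laws are then centred Gaussians whose covariances are bounded below and differ by $O(1/n)$, uniformly in $k$. So for fixed $\beta$ and large $n$, $\sup_k\mathrm R_\beta=O(n^{-2})$. For $\beta\ge\beta_{d-1}$, adding any amount of stable noise to the updates makes this supremum infinite.

## 4 Optimality of the Fractional Poincaré Constants

**Theorem 6.** Let $b=n$.

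(i) There is a $C^\infty$ function $g$ with $\lambda I\preceq\nabla^2g\preceq MI$ and $\nabla g(0)=0$ such that, if the empirical risk is $g$, then for every $k\ge1$,
$$\mathfrak a(\operatorname{Law}X_k)=\eta\sigma_\alpha^\alpha\sum_{j<k}F^j .$$
No loss in $\mathcal L$ gives a larger value.

(ii) If the empirical risk is quadratic with Hessian $A$, the same identity holds with $F$ replaced by $\|I-\eta A\|^{d+\alpha}/\det(I-\eta A)$.

(iii) For any $0<L_1<L_2$, the factor $L_2^{d+\alpha}/L_1^d$ in Lemma 2(iii) is attained, with $\mu=\operatorname{Law}Z_1$.

*Proof.* See Appendix B.4. ∎

This obstruction is also present under finite sensitivity. The loss $g(w)+z^\top w+G^2/(2\lambda)$, with $|z|\le G$, has sensitivity $2G$, and part (i) applies to its all-zero dataset.

The lower bounds rest on a quantity that we can follow exactly through the iterations. Let $|c_j|\to\infty$. We say that $\mu$ has *height at least $h$ along $(c_j)$* if, for every bounded open set $U$,
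$$\liminf_{j}\frac{\mu(c_j+U)}{\nu(c_j)}\ge h\operatorname{vol}(U).$$
Heights obey the rules of Lemma 2, but as lower bounds.

**Lemma 7.**

(i) The law of $\xi_k$ has height at least $\eta\sigma_\alpha^\alpha$ along every sequence.

(ii) Lower bounds on heights along the same sequence add under convolution.

(iii) Suppose that $T(c_j+x)=c_j'+Px$ for $|x|\le R_j$, where $R_j\to\infty$, $P$ is invertible and $|c_j'|/|c_j|\to L>0$. If $\mu$ has height at least $h$ along $(c_j)$, then $T_\#\mu$ has height at least $hL^m/|\det P|$ along $(c'_j)$.

**Lemma 8.** If $\mu$ has height at least $h$ along some sequence, then $\mathfrak a(\mu)\ge h$.

Both lemmas are proved in Appendix B.4. Combining the two main theorems gives the following equivalence.

**Corollary 9.** Fix $n$ and let $b=n$. The following are equivalent.

(a) $M/\lambda<1+\alpha/d$.

(b) For some $\eta\in(0,1/M)$, $\sup_k\mathfrak a(\operatorname{Law}X_k)<\infty$ for every loss in $\mathcal L$ and every dataset.

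(c) For some $\eta\in(0,1/M)$, $\sup_k\kappa_{n,k}(\beta)<\infty$ for every $\beta\in(1,\infty)$.

*Proof.* As $\eta\to0$, $\log F=\eta(dM-m\lambda)+O(\eta^2)$. So (a) gives $F<1$ for small $\eta$. If (a) fails, then (7) gives $F>1$ for every $\eta$. Now apply Theorems 3 and 6. ∎

## 5 Conclusion

The factor $F$ is the exact worst-case growth factor of the fractional Poincaré constant of heavy-tailed gradient descent. It also decides whether unclipped heavy-tailed SGD has a finite critical Rényi order. At a fixed condition number greater than 1, this order tends to 1 as the dimension grows.

**Limitations & future works.** We do not claim that the power of $n$ in Theorem 3(i) is optimal, and its constant depends on $d$. In continuous time we prove only a lower bound. Under finite sensitivity, Theorem 6 limits the Poincaré method but does not exclude time-uniform privacy proved by other means.

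## Appendix

**Organization of the appendix.** Appendix A contains the density estimates and the construction of the extremal loss. Appendix B proves the results of Sections 3 and 4.

## A Technical Lemmas

### A.1 Density estimates

**Lemma 10 (One large jump).** Let $Y=\Psi(\zeta_0,\dots,\zeta_{k-1})$, where the $\zeta_j$ are independent with densities at most $C\langle x\rangle^{-m}$. Assume that:

- as a function of $\zeta_j$ alone, $\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with Jacobian determinant at least $\Delta_j>0$;
- $V(Y)\le\sum_jt_j|\zeta_j|$ for some measurable $V\ge0$ and numbers $t_j>0$.

Let $\mu_j=\mathbb P(Y\in\cdot\,,E_j)$, where $E_j=\{2(j+1)^2t_j|\zeta_j|\ge V(Y)>0\}$. Then $\operatorname{Law}Y\le\sum_j\mu_j$ on $\{V>0\}$, and
$$\frac{d\mu_j}{dx}\le C(j+1)^{2m}\frac{t_j^m}{\Delta_j}V(x)^{-m},\qquad \mu_j(V\ge r)\le C(j+1)^{2\alpha}t_j^\alpha r^{-\alpha}. \tag{8}$$

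*Proof.* Since $\sum_j\frac1{2(j+1)^2}<1$, the events $E_j$ cover $\{V(Y)>0\}$. Condition on all variables except $\zeta_j$. The density of $Y$ at $x$ is then at most $C|z|^{-m}/\Delta_j$, where $z$ is the preimage of $x$. On $E_j$ we have $|z|\ge V(x)/(2(j+1)^2t_j)$, which gives the first bound. The second follows from $\mathbb P(|\zeta_j|\ge R)\le CR^{-\alpha}$. ∎

Write (1) as $X_{k+1}=T_k(X_k)+\xi_k$. The map $T_k$ is the gradient of a strongly convex function with Hessian between $L_1I$ and $L_2I$. It is therefore a $C^1$ diffeomorphism, bi-Lipschitz with constants $L_1,L_2$. Also $|T_k(0)|\le\eta G$.

Conditionally on the batches, Lemma 10 thus applies to $Y=X_k$ with
$$\zeta_j=\xi_{k-1-j},\qquad V(x)=(|x|-G/\lambda)_+,\qquad t_j=L_2^j,\qquad\Delta_j=L_1^{dj}. \tag{9}$$
For quadratic losses, $X_k=x_k+\sum_jP_j\zeta_j$. Here $x_k$ and $P_j$ depend only on the batches, $|x_k|\le G/\lambda$, and the singular values of $P_j$ lie in $[L_1^j,L_2^j]$. In that case we may instead take
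$$t_j=\|P_j\|\le L_2^j,\qquad \Delta_j=t_jL_1^{(d-1)j}. \tag{10}$$

**Lemma 11.** For $k\ge1$, let $p_k$ be the density of $X_k$. Conditionally on the batches, and hence also unconditionally,
$$\mathbb E|X_k|\le C,\qquad\mathbb P(|X_k|\ge r)\le Cr^{-\alpha},\qquad c\langle x\rangle^{-m}\le p_k(x)\le C\,\mathbb P(X_k\in B_1(x)).$$

*Proof.* Summing the second bound in (8) with the choices (9) gives the tail bound. The moment bound follows since $\alpha>1$.

Next, $p_k(x)=\mathbb E\,q(x-Y)$ with $Y=T_{k-1}(X_{k-1})$, and $|Y|\le C$ with probability at least $1/2$. So (4) gives the lower bound. By (4) again, $q(x)\le Cq(x')$ whenever $|x-x'|\le1$. The density $p_k$ inherits this property, and averaging over $x'\in B_1(x)$ gives the upper bound. ∎

### A.2 The extremal loss

**Lemma 12.** For every integer $j_*\ge1$, there are an infinite set $J\subset\mathbb N$ with minimum $j_*$ and a $C^\infty$ function $g$ with $\lambda I\preceq\nabla^2g\preceq MI$, $g(0)=0$ and $\nabla g(0)=0$, with the following properties.

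Let $T=\mathrm{id}-\eta\nabla g$. For $j\in J$, set $r_{j,0}=\rho^j$ and $r_{j,i}=L_1^{-i}$ for $1\le i\le j$. There are points $c_{j,0},\dots,c_{j,j}$ such that the closed balls $\bar B_{r_{j,i}}(c_{j,i})$, over all $j$ and $i$, are disjoint and avoid the origin, and:

(a) $T(c_{j,i}+x)=c_{j,i-1}+L_1x$ for $1\le i\le j$ and $|x|\le r_{j,i}$;

(b) $\nabla^2g=\frac{\lambda+M}2I$ on $B_{\rho^j}(c_{j,0})$;

(c) $|c_{j,j}|\le CL_1^{-j}$;

(d) $|c_{j,i}|\ge\rho^j$ for all $i$, and $\big||c_{j,i-1}|/|c_{j,i}|-L_2\big|\le C(L_2^i+\rho^{i-j})$ for $1\le i\le j$;

(e) the balls $B_{2\rho^j}(T(c_{j,0}))$, $j\in J$, are disjoint, and the $j$-th lies in $\{|x|\ge\rho^j\}$.

The constants do not depend on $j_*$.

*Proof.* We construct a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, and set
$$\tau(y)=L_2y-(L_2-L_1)\int_0^y\chi,\qquad g(x)=\frac1\eta\sum_{l=1}^d\int_0^{x_l}(y-\tau(y))\,dy .$$
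Then $T$ applies $\tau$ to each coordinate. The Hessian of $g$ is diagonal, with entries $\lambda+(M-\lambda)\chi(x_l)$.

Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, is supported in $(-2,2)$, and has integral $3$. Fix $K\ge\max(4,3/L_1)$ with $L_2(K+2)<K-2$.

We build $\chi$ in blocks, one for each $j\in J$. Suppose the part $\chi_{\rm old}$ built so far is supported in $[0,y_{\rm old}]$; initially $\chi_{\rm old}=0$ and $y_{\rm old}=0$. Choose $j$ with $\rho^j\ge2\sqrt d\,y_{\rm old}$, taking $j=j_*$ the first time. Write $r_i=r_{j,i}$ and $y_0=K\rho^j$. For $1\le i\le j$, put
$$H_i=\int\chi_{\rm old}+\frac32r_0+3\sum_{1\le l<i}r_l+\frac32r_i,\qquad y_i=\frac{y_{i-1}+(L_2-L_1)H_i}{L_2}.$$
Set $c_{j,i}=y_i\mathbf 1$, and add to $\chi_{\rm old}$ the function
$$\frac12\psi\Big(\frac{y-y_0}{r_0}\Big)+\sum_{i=1}^j\psi\Big(\frac{y-y_i}{r_i}\Big).$$

Since $y_i\ge y_{i-1}/L_2$, we have
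$$y_i\ge K\rho^jL_2^{-i}\ge Kr_i\qquad(0\le i\le j). \tag{11}$$
So the $i$-th bump is supported in $\big((1-2/K)y_i,(1+2/K)y_i\big)$. By the choice of $K$, these intervals are disjoint, ordered by $i$, and to the right of $y_{\rm old}$. Hence $\chi$ is smooth with values in $[0,1]$, the closed balls are disjoint and avoid the origin, and (b) holds.

For $i\ge1$ we have $\int_0^{y_i}\chi=H_i$, so $\tau(y_i)=y_{i-1}$. Also $\tau'=L_1$ within distance $r_i$ of $y_i$. This proves (a).

Since $\int\chi_{\rm old}\le\rho^j$, we have $H_i\le C(\rho^j+L_1^{-i})$. Therefore
$$L_2^jy_j=y_0+(L_2-L_1)\sum_{i=1}^jL_2^{i-1}H_i\le C\rho^j,$$
which is (c). Property (d) follows from the same bound on $H_i$, from (11), and from the identity $y_{i-1}/y_i=L_2-(L_2-L_1)H_i/y_i$.

Finally, $3\rho^j\le L_1y_0\le|T(c_{j,0})|\le\sqrt d\,y_0$. The ball in (e) thus lies in $\{\rho^j\le|x|<2\sqrt d\,y_0\}$. These annuli are disjoint by the choice of $j$. ∎

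## B Omitted Proofs of the Main Results

### B.1 Upper bounds in Theorems 3 and 4

Let $D=d$ for general losses and $D=d-1$ for quadratic losses. Define the weighted $L^\beta$ norm
$$\|p\|_*=\Big(\int|p(x)|^\beta\langle x\rangle^{m(\beta-1)}dx\Big)^{1/\beta}.$$
The lower bound in Lemma 11, applied to $X_k'$, gives
$$\mathrm E_\beta(X_k,X_k')\le C\|p_k\|_*^\beta. \tag{12}$$
By Minkowski's inequality, it suffices to bound $\|p_k\|_*$ conditionally on the batches.

**Step 1: the mass of unit balls.** Take the measures $\mu_j$ of Lemma 10, with the choices (9) or (10). Let $R_1=2G/\lambda+3$ and
$$u_j(x)=\mu_j(B_1(x))\,\mathbb 1_{\{|x|\ge R_1\}},\qquad N_j=(j+1)^{2m}L_2^{\alpha j}.$$
For $|x|\ge R_1$, we have $V\ge\langle x\rangle/2$ on $B_1(x)$. We claim that
$$u_j(x)\le CN_j\langle x\rangle^{-m}\min(\rho^j,\langle x\rangle)^D,\qquad\int_{\langle x\rangle\ge r}u_j\le CN_jr^{-\alpha}. \tag{13}$$

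The integral bound follows from Fubini's theorem and the second bound in (8). In both cases $t_j^m/\Delta_j\le L_2^{\alpha j}\rho^{Dj}$, so the first bound in (8) gives $u_j\le CN_j\rho^{Dj}\langle x\rangle^{-m}$.

It remains to show $u_j\le CN_j\langle x\rangle^{D-m}$. For $D=d$, this is again the second bound in (8). For quadratic losses, condition on all noises except $\zeta_j$. The event $X_k\in B_1(x)$ confines $\zeta_j$ to a slab of width $2/t_j$, orthogonal to a top right singular vector of $P_j$. On $E_j$ we also have $|\zeta_j|\ge R:=\langle x\rangle/(4(j+1)^2t_j)$. Hence
$$u_j(x)\le\frac C{t_j}\int_{\mathbb R^{d-1}}\max(R,|z|)^{-m}dz\le\frac{C}{t_jR^{1+\alpha}}\le CN_j\langle x\rangle^{-1-\alpha}.$$
For $d=1$ the integral is read as $R^{-m}$. This proves (13).

**Step 2: summation.** Split $\mathbb R^d$ into the shells $r\le\langle x\rangle<2r$, for $r=1,2,4,\dots$. On each shell, bound $(\langle x\rangle^mu_j)^{\beta-1}$ by the first part of (13), and the integral of $u_j$ by the second. This gives
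$$\|u_j\|_*^\beta\le CN_j^\beta\sum_rr^{-\alpha}\min(\rho^j,r)^{D(\beta-1)}\le C(j+1)N_j^\beta\max\big(1,\rho^{D(\beta-1)-\alpha}\big)^j .$$
By (5), $L_2^{\alpha\beta}\rho^{D(\beta-1)-\alpha}=e^{(\beta-1)s_D(\beta)}$. By Lemmas 10 and 11, $p_k\le C\mathbb 1_{B_{R_1}}+C\sum_{j<k}u_j$. Therefore
$$\|p_k\|_*\le C+C\sum_{j<k}(j+1)^{2m+1}\max\big(L_2^{\alpha\beta},e^{(\beta-1)s_D(\beta)}\big)^{j/\beta}.$$
If $s_D(\beta)\ge0$, then (12) gives $\mathrm R_\beta\le ks_D(\beta)+C\log(2k)$. If $s_D(\beta)<0$, the series converges, and $\mathrm E_\beta(X_k,X_k')\le C$ for all $k$.

**Step 3: decay in $n$.** Run both recursions with the same noises and batches, and let $i_0$ be the index where the datasets differ. Then
$$|T_k(x)-T_k'(x)|\le\frac{2\eta}b(G+M|x|)\,\mathbb 1_{\{i_0\in\Omega_k\}} .$$
The batch $\Omega_k$ is independent of $X_k'$ and contains $i_0$ with probability $b/n$. By Lemma 11,
$$\mathbb E|X_{k+1}-X'_{k+1}|=\mathbb E|T_k(X_k)-T_k'(X_k')|\le L_2\,\mathbb E|X_k-X_k'|+C/n .$$
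These expectations are therefore at most $C/n$ for all $k$. Since $\nabla q\in L^1$, it follows that $\|p_k-p_k'\|_{L^1}\le C/n$.

Let $v=p_k/p_k'$ and $\theta=(\beta-1)/(\beta'-1)$. By the inequality $v^\beta-1\le\beta(v-1)_+v^{\beta-1}$ and Hölder's inequality,
$$\mathrm E_\beta-1\le\beta\Big(\int(v-1)_+\,p_k'\Big)^{1-\theta}\Big(\int(v-1)_+v^{\beta'-1}p_k'\Big)^{\theta}\le\beta\,(C/n)^{1-\theta}\,\mathrm E_{\beta'}^\theta .$$
Step 2 bounds $\mathrm E_{\beta'}$ when $\beta'<\beta_D$. This proves part (i) of both theorems. ∎

### B.2 Lower bounds in Theorem 3

**The loss.** Take $g$, $T$ and $J$ from Lemma 12. Fix $\phi\in C_c^\infty(B_1)$ equal to $1$ near $\bar B_{1/2}$. For vectors $v_j$ with $|v_j|\le\delta\rho^j$, define
$$\ell(\cdot,0)=g,\qquad\ell(\cdot,1)=g+\sum_{j\in J}g_j,\qquad g_j(x)=-\frac1\eta\,v_j^\top(x-c_{j,0})\,\phi\Big(\frac{x-c_{j,0}}{\rho^j}\Big).$$
The $g_j$ have disjoint supports, and $\|\nabla^2g_j\|\le C\delta$. Fix $\delta\le1$ so small that this is at most $(M-\lambda)/2$. By Lemma 12(b), both losses have Hessians between $\lambda I$ and $MI$. Both vanish at the origin together with their gradients, so they are nonnegative and $\ell\in\mathcal L$.

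Let $S=(1,0,\dots,0)$ and $S'=(0,\dots,0)$. The law of $X_k'$ does not depend on the vectors $v_j$. Define the target balls
$$U_j=B_1\big(T(c_{j,0})+v_j/b\big).$$
By Lemma 12(e), they are disjoint and $U_j\subset\{|x|\ge\rho^j\}$.

**The run on $S$.** Let $j\in J$ and $k\ge j+2$. Put $x_i=X_{k-1-i}-c_{j,i}$ for $0\le i\le j$. Consider the three independent events
$$|x_j|\le\tfrac14L_1^{-j},\qquad\sum_{i=0}^jL_1^{i-1}|\xi_{k-1-i}|\le\tfrac14,\qquad1\in\Omega_{k-1}.$$

- By Lemmas 11 and 12(c), the first has probability at least $cL_1^{-dj}L_1^{mj}=cL_1^{\alpha j}$.
- The second has probability at least $c$, uniformly in $j$. Indeed, the corresponding infinite series of independent terms converges almost surely, and each term is arbitrarily small with positive probability.
- The third has probability $b/n\ge1/n$.

Suppose all three occur. If $i\ge1$ and $|x_i|\le L_1^{-i}$, the two losses have the same gradient at $X_{k-1-i}$. Whatever the batch, Lemma 12(a) then gives $x_{i-1}=L_1x_i+\xi_{k-1-i}$, so
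$$L_1^{i-1}|x_{i-1}|\le L_1^i|x_i|+L_1^{i-1}|\xi_{k-1-i}| .$$
By downward induction, $|x_i|\le\frac12L_1^{-i}$ for all $i$. In particular $|x_0|\le\frac12$, so $\nabla g_j(X_{k-1})=-v_j/\eta$, and
$$X_k=T(X_{k-1})+v_j/b+\xi_{k-1}\in U_j .$$
For every choice of the vectors, we have shown that
$$\mathbb P(X_k\in U_j)\ge cL_1^{\alpha j}/n. \tag{14}$$

**The run on $S'$.** Draw $v_j$ uniformly from $B_{\delta\rho^j}$. A fixed point $x$ lies in $U_j$ with probability at most $(b/(\delta\rho^j))^d$, and never if $|x|<\rho^j$. By the tail bound in Lemma 11, the average of $\mathbb P(X_k'\in U_j)$ over $v_j$ is at most $Cn^d\rho^{-dj}\rho^{-\alpha j}$. By Markov's inequality, with probability at least $1/2$ over $v_j$,
$$\mathbb P(X_k'\in U_j)\le Cn^d\rho^{-mj}. \tag{15}$$

**Conclusion.** Let $J_k$ be the set of $j\in J$ with $j\le k-2$ for which (15) holds. Since $L_1^{\alpha\beta}\rho^{m(\beta-1)}=e^{(\beta-1)s_d(\beta)}$, inequalities (3), (14) and (15) give
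$$\mathrm E_\beta(X_k,X_k')\ge c\,n^{-\beta-d(\beta-1)}\sum_{j\in J_k}e^{j(\beta-1)s_d(\beta)}. \tag{16}$$

For the lower bound in (ii), let $k\ge3$, take $j_*=k-2$, and choose $v_{j_*}$ satisfying (15). The cases $k\le2$ follow by enlarging $C$.

For the divergence in (ii), fix $j_*=1$. For each $k$, choose the $v_j$ so that (15) holds for all $j\in J$ with $j\le k-2$. If $s_d(\beta)\ge0$, each term of the sum in (16) is at least $1$, and the number of terms tends to infinity.

For (iii), fix $j_*=1$ and draw all the $v_j$ independently. For fixed $(n,b)$, the events that (15) holds at $k=j+2$ are independent over $j\in J$, and each has probability at least $1/2$. Almost surely, infinitely many of them occur, simultaneously for the countably many pairs $(n,b)$. Fix such a realization. Then (16) gives $\limsup_k\mathrm R_\beta/k\ge s_d(\beta)$ for every $\beta$. Appendix B.1 gives the reverse inequality for $\beta\ge\beta_d$. ∎

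### B.3 Lower bounds in Theorem 4 and Corollary 5

**Proof for Theorem 4.** If $d=1$, then $s_0(\beta)<\alpha\log L_2<0$ for all $\beta$, and there is nothing to prove. Let $d\ge2$. The two runs are linear recursions with matrices
$$P=\operatorname{diag}(L_2,L_1,\dots,L_1),\qquad P'=I-\eta A',\qquad A'=(1-\tfrac1n)A_0+\tfrac1nA_1 .$$

We first bound the density of $X'_k$. The matrix $(A'-\lambda I)/(M-\lambda)$ is block diagonal, with blocks
$$\begin{pmatrix}\frac1{2n}&\frac1{2n}\\[2pt]\frac1{2n}&1-\frac1{2n}\end{pmatrix}\qquad\text{and}\qquad\Big(1-\frac1n\Big)I_{d-2}.$$
Its largest eigenvalue comes from the first block and is at most $1$. A corresponding unit eigenvector is $v=(v_1,v_2,0,\dots,0)$ with $v_1,v_2>0$. The first row gives $v_1\ge(v_1+v_2)/(2n)\ge1/(2n)$.

Thus $P'v=tv$, where $t\in[L_1,L_2]$ is the smallest eigenvalue of $P'$. Apply Lemma 10 to $X_k'$ with $V(x)=|v^\top x|$, $t_j=t^j$ and $\Delta_j=t^{dj}$. Summing over $j$ gives, for almost every $x$,
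$$p_k'(x)\le C|v^\top x|^{-m}. \tag{17}$$

Now let $j\le k-1$ and $Q_j=[\rho^j,2\rho^j]\times[-1,1]^{d-1}$. Since $P^{-j}Q_j=L_1^{-j}Q_0$, (4) gives
$$\mathbb P(P^j\xi_{k-1-j}\in Q_j)\ge cL_1^{\alpha j}.$$
The remainder $X_k-P^j\xi_{k-1-j}$ is independent of $\xi_{k-1-j}$, and its expected norm is at most $C$. So for a large constant $R$, the set $U_j=Q_j+B_R$ satisfies
$$\mathbb P(X_k\in U_j)\ge cL_1^{\alpha j}.$$

If $\rho^j\ge C_1n$ for a large constant $C_1$, then $|v^\top x|\ge\rho^j/(4n)$ on $U_j$. Since $\operatorname{vol}(U_j)\le C\rho^j$, (17) gives
$$\mathbb P(X_k'\in U_j)\le Cn^m\rho^{-(m-1)j}.$$
The set $U_j$ therefore contributes at least $c\,n^{-m(\beta-1)}e^{j(\beta-1)s_{d-1}(\beta)}$ to (3).

Taking $j=k-1$ proves the lower bound when $\rho^{k-1}\ge C_1n$. Otherwise $k\le C\log(2n)$, and the bound follows from $\mathrm R_\beta\ge0$. Finally, the $U_j$ are disjoint when $j$ ranges over the multiples of a large fixed integer. Summing their contributions shows that $\mathrm R_\beta(X_k,X_k')\to\infty$ whenever $s_{d-1}(\beta)\ge0$. ∎

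**Proof of Corollary 5.** At integer times, the two solutions are linear recursions with matrices $e^{-A_0}$ and $e^{-A'}$ and i.i.d. noises. The preceding proof uses only the two-sided density bound in (4), separately for each noise law. It therefore applies with $L_1=e^{-M}$ and $L_2=e^{-\lambda}$, once we check that bound.

For $A\in\{A_0,A'\}$, the stable part of the noise has the symmetric Lévy density
$$\sigma_\alpha^\alpha\int_0^1e^{s\operatorname{tr}A}\,\nu(e^{sA}z)\,ds,$$
which lies between $c_1\nu$ and $c_2\nu$. Let $\tilde q$ be the density of this stable part, and $q_t$ the density of $Z_t$. Then $\tilde q=q_{c_1}*\mu$ and $q_{c_2}=\tilde q*\mu'$, where $\mu,\mu'$ are symmetric pure-jump infinitely divisible laws with Lévy densities at most $c_2\nu$. Both give mass at least $1/2$ to a fixed ball $B_R$.

The first identity gives $\tilde q\ge c\langle x\rangle^{-m}$, and also $\tilde q(x-y)\ge c\,\tilde q(x)$ for $|y|\le R$. The second then gives $\tilde q\le Cq_{c_2}$. Convolution with the Gaussian part, whose covariance is bounded, preserves these estimates. ∎

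### B.4 Omitted proofs of Section 4

**Proof of Lemma 7.** For (ii), let $X,Y$ be independent, with heights at least $h,h'$. For fixed $R$ and large $j$, the events
$$\{|Y|\le R,\ X+Y\in c_j+U\}\qquad\text{and}\qquad\{|X|\le R,\ X+Y\in c_j+U\}$$
are disjoint. Conditioning and Fatou's lemma give
$$\liminf_j\frac{\mathbb P(X+Y\in c_j+U)}{\nu(c_j)}\ge\big(h\,\mathbb P(|Y|\le R)+h'\,\mathbb P(|X|\le R)\big)\operatorname{vol}(U).$$
Now let $R\to\infty$.

Part (i) follows from (ii) and the asymptotics in Section 2.2. For (iii), we have $T_\#\mu(c_j'+U)\ge\mu(c_j+P^{-1}U)$ for large $j$, and $\nu(c_j)/\nu(c_j')\to L^m$. ∎

**Proof of Lemma 8.** Suppose that $\mu$ satisfies $\mathrm{FPI}(a,a')$. In this proof, constants may also depend on $\mu$, $a$ and $a'$. Let $\omega(x)=\langle x\rangle^{-m}$. Every $\phi\in C_c^\infty$ satisfies $\Gamma\phi+|\nabla\phi|^2\le C_\phi\,\omega$.

*Step 1: the rough bound $\mu(B_1(y))\le C\omega(y)$.* If $X\sim\mu$, the law of $X/r$ satisfies $\mathrm{FPI}(ar^{-\alpha},a'r^{-2})$. It suffices to prove the bound for $u(y)=\mathbb P(X/r\in B_1(y))$ with one large $r$. We take $r$ so large that $u(0)\ge1/2$.

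Let $\phi\in C_c^\infty(B_2)$ equal $1$ on $B_1$. For $|y|\ge3$, the function $\phi(\cdot-y)$ vanishes on $B_1$, so its variance under the law of $X/r$ is at least $u(y)u(0)$. Apply the Poincaré inequality to this function and use $\omega\le C\,\omega*\mathbb 1_{B_1}$. For $|y|<3$, use $u\le1$. We obtain
$$u\le4^m\omega+\delta\,\omega*u,$$
where $\delta\to0$ as $r\to\infty$. Now $u\le1$, $\omega\in L^1$ and $\omega*\omega\le C\omega$. For small $\delta$, iterating the inequality therefore gives $u\le2\cdot4^m\omega$.

*Step 2: the sharp constant.* Fix $\varepsilon\in(0,1)$ and $r\ge1$. Let $\phi\in C_c^\infty(B_{1+\varepsilon})$ take values in $[0,1]$ and equal $1$ on $B_1$. Put
$$f_j=\phi\big((\cdot-c_j)/r\big),\qquad I_j=\nu(c_j)\operatorname{vol}(B_r).$$
As $j\to\infty$,
$$\operatorname{Var}_\mu f_j\ge\mu(f_j=1)\,\mu(f_j=0)\ge(h-o(1))\,I_j .$$

On $\{|x|\le\varepsilon|c_j|\}$, both $f_j$ and $\nabla f_j$ vanish for large $j$, and
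$$\Gamma f_j(x)\le\int_{B_{(1+\varepsilon)r}(c_j)}\nu(z-x)\,dz\le(1+o(1))\frac{(1+\varepsilon)^d}{(1-\varepsilon)^m}\,I_j .$$

On the complement, we use the scaling bound
$$a\Gamma f_j+a'|\nabla f_j|^2\le C_\varepsilon r^{-\alpha}\,\omega\big((x-c_j)/r\big).$$
By Step 1, the restriction of $\mu$ to this region gives mass at most $C_\varepsilon\nu(c_j)$ to every unit ball. The function $\omega((\cdot-c_j)/r)$ has integral $Cr^d$ and changes by a factor of at most $2^m$ over unit distances. So this region contributes at most $C_\varepsilon r^{-\alpha}I_j$, with $C_\varepsilon$ independent of $r$.

Dividing the Poincaré inequality for $f_j$ by $I_j$ and letting $j\to\infty$ gives
$$h\le a\,(1+\varepsilon)^d(1-\varepsilon)^{-m}+C_\varepsilon r^{-\alpha}.$$
Let $r\to\infty$, and then $\varepsilon\to0$. ∎

**Proof of Theorem 6.** (i) Let $a_0=0$ and $a_{k+1}=Fa_k+\eta\sigma_\alpha^\alpha$. The variable $X_1$ is a translate of $\xi_0$. By Lemma 2 and induction, $\mathfrak a(\operatorname{Law}X_k)\le a_k$ for every loss in $\mathcal L$.

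For the lower bound, take $g$ from Lemma 12. For each integer $l\ge0$, consider the sequence
$$c^{(l)}_j=c_{j,\lfloor j/2\rfloor+l},$$
defined for all large $j\in J$. By Lemma 12(a) and (d), Lemma 7(iii) applies from $c^{(l+1)}$ to $c^{(l)}$ with $P=L_1I$ and $L=L_2$. A gradient step thus multiplies the height by $L_2^m/L_1^d=F$. By Lemma 7(i) and (ii), the noise then adds $\eta\sigma_\alpha^\alpha$.

By induction on $k$, the law of $X_k$ has height at least $a_k$ along every sequence $c^{(l)}$. Lemma 8 gives $\mathfrak a(\operatorname{Law}X_k)\ge a_k$.

(ii) Translations do not change $\mathfrak a$, so we may assume that the gradient step is the linear map $P=I-\eta A$. Let $F_A=\|P\|^m/\det P$. We have $\nu(P^{-1}z)/\det P\le F_A\,\nu(z)$, and hence $\Gamma(f\circ P)\le F_A\,(\Gamma f)\circ P$. So Lemma 2(iii) holds for $P$ with $F_A$ in place of $F$, which gives the upper bound.

For the lower bound, let $e$ be a top eigenvector of $P$, and repeat the induction in (i) with $c_j^{(l)}=j\|P\|^{-l}e$.

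(iii) If $L_2<1$, apply Lemma 12 with $\eta=1$, $\lambda=1-L_2$ and $M=1-L_1$. The law $\mu$ of $Z_1$ has height at least $1$ along every sequence. As in (i), $T_\#\mu$ has height at least $F$ along $c^{(0)}$. Lemmas 2 and 8 give $\mathfrak a(\mu)=1$ and $\mathfrak a(T_\#\mu)=F$.

Replacing $T$ by $tT$ multiplies both $F$ and $\mathfrak a(T_\#\mu)$ by $t^\alpha$. This covers all pairs $0<L_1<L_2$. ∎
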